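\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sem}{\mathrm{Sem}}
\newcommand{\capa}{\mathrm{cap}}
\newcommand{\RLP}{R_{\mathrm{LP}}}

\begin{document}

\title{Zero-Error Secrecy near the Plotkin Point: Binary Codes for an Omniscient Jammer and a Memoryless Eavesdropper}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\pagestyle{plain}

\begin{abstract}
We study binary wiretap coding without shared randomness. A jammer who knows the codeword flips up to a fraction $p=(1-\epsilon)/4$ of its bits, and a separate eavesdropper sees the codeword through a memoryless channel. As $\epsilon\to0$, the receiver's capacity is $\epsilon^{2+o(1)}$, and the standard scheme needs the eavesdropper's capacity to be smaller than this. We show that the true threshold is the square root, $\epsilon^{1+o(1)}$.

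For every sufficiently small $\epsilon$ we construct an explicit infinite family of linear codes of rate $\epsilon^{2+o(1)}$. They correct every allowed error pattern and are semantically secret against every memoryless eavesdropper of capacity at most $\epsilon^{1+o(1)}$. Encoding and decoding take polynomial time for fixed $\epsilon$. Conversely, no code protects even one bit once the eavesdropper's capacity exceeds $4\epsilon$.

The same codes are perfectly secret against a type II eavesdropper who chooses $\epsilon^{2+o(1)}n$ positions to read. This exponent is optimal for zero-error codes with perfect secrecy. For type II reads with only semantic secrecy, the exponent remains open.
\end{abstract}

\section{Introduction}

Suppose that Alice sends a message to Bob as a string of $n$ bits. An eavesdropper obtains a partial view of the string. A jammer, who sees all of it, then flips up to $pn$ bits. Both attackers know the code and have unlimited computing power, but the jammer passes nothing to the eavesdropper. Alice and Bob share no randomness, and they have two requirements:
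\begin{enumerate}
\item (\textit{Reliability}) Bob recovers the message whatever the jammer does.
\item (\textit{Secrecy}) The eavesdropper's view is almost independent of the message, for every message distribution.
\end{enumerate}

If the flips may depend only on $rn$ bits that the attacker has chosen to read, this is the binary adversarial wiretap channel of type II (AWTC II), on which the rate $1-H_2(p)-r$ is achievable \cite{Wang,DJL}. Ruzomberka, Nikbakht, Brinton, Love and Poor \cite{RNBLP} reach that rate with pseudolinear codes. They also use the Plotkin bound to show that linear codes can fall short of it. Linearity forces two stronger guarantees on a code: its leakage must be exactly zero, and it must correct every error pattern (see Remark~\ref{rem:linear}). The converse in \cite{RNBLP} measures the cost of the first guarantee. We ask what the second one costs.

The known way to correct every error pattern is due to Aggarwal, Lai, Calderbank and Poor \cite{ALCP}. It divides a code of relative distance $2p$ into bins, one per message. Against an eavesdropper who reads a fraction $r$ of the bits, this gives the rate
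\begin{equation}\label{eq:alcp}
1-H_2(2p)-r .
\end{equation}
Write $p=(1-\epsilon)/4$, so that $\epsilon$ measures the gap to the Plotkin point $p=1/4$. Then (\ref{eq:alcp}) is positive only for $r=O(\epsilon^2)$. A better error-correcting code would hardly help, since every binary code of this distance has rate $O(\epsilon^2\log(1/\epsilon))$ \cite{MRRW}. An eavesdropper who reads much more than this at random can decode any such code.

In this paper we show that secrecy nevertheless remains possible against any memoryless eavesdropper of capacity up to $\epsilon^{1+o(1)}$, and that this exponent is the best possible. The eavesdropper's capacity can thus be nearly the square root of Bob's. Throughout this range the secrecy capacity is $\epsilon^{2+o(1)}$, which has the same exponent as the capacity with no secrecy requirement. Our codes are explicit and efficiently decodable.

To confuse such an eavesdropper, Alice uses far more randomness than Bob could decode. The difficulty is that no outcome of this randomness may bring two different messages close together. We place a polynomial at each node of a tree. Its high-degree coefficients carry the message and its low-degree coefficients are random. The random coefficients cannot cancel the high-degree ones, so counting roots gives a distance bound for every outcome. They also make the values of each polynomial independent in small groups, and this reduces the secrecy analysis to a moment bound for a critical branching process.

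\section{Preliminaries, Results \& Related Work}

\subsection{Notation}

Logarithms are to base $2$ unless written $\ln$, and $H_2$ is the binary entropy function. Sequences are in bold. The restriction of $\bm{x}$ to a set $\mathcal{S}$ of positions is $\bm{x}_{\mathcal{S}}$, and for a set of words $\mathcal{B}$ we write $\mathcal{B}(\mathcal{S})=\{\bm{x}_{\mathcal{S}}:\bm{x}\in\mathcal{B}\}$. The \textit{correlation} of $\bm{x},\bm{x}'\in\{0,1\}^n$ is
\[
\frac1n\sum_{i=1}^n(-1)^{x_i+x_i'}=1-\frac{2d_H(\bm{x},\bm{x}')}{n},
\]
where $d_H$ is the Hamming distance. Throughout, $\epsilon=1-4p\in(0,1]$ and
\[
\RLP(\epsilon)=H_2\Big(\tfrac{1-\sqrt{1-\epsilon^2}}{2}\Big).
\]
As $\epsilon\to0$ we have $\RLP(\epsilon)=O(\epsilon^2\log(1/\epsilon))$.

\subsection{Setup}

\textit{Code:} A code $\mathcal{C}_n$ assigns a codeword $\bm{x}(m,w)\in\{0,1\}^n$ to each message $m\in\mathcal{M}$ and key $w\in\mathcal{W}$, where $|\mathcal{M}|\ge2$. Alice draws the key uniformly and keeps it to herself. The rate is $\frac1n\log|\mathcal{M}|$. The code is \textit{linear} if $\mathcal{M}$ and $\mathcal{W}$ are vector spaces over $\F_2$ and $\bm{x}(\cdot,\cdot)$ is a linear map. A \textit{family} consists of codes for infinitely many blocklengths $n$. In all statements $p$ is fixed while $n\to\infty$. An $o(1)$ in an exponent of $\epsilon$ refers to the subsequent limit $\epsilon\to0$.

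\textit{Reliability:} The jammer knows $m$ and $w$ and flips at most $pn$ bits. A family is \textit{reliable} if it has deterministic decoders whose error probability, maximized over messages and jammers, tends to $0$. A code is \textit{zero-error} if codewords of different messages are always at distance more than $2\lfloor pn\rfloor$. Two codewords of the same message may be close. A zero-error code is \textit{fully separated} if every two distinct codewords are at distance more than $2\lfloor pn\rfloor$, as they are in the scheme behind (\ref{eq:alcp}).

\textit{The eavesdropper:} A \textit{memoryless} eavesdropper \cite{Wyner} receives the output $\bm{Z}$ of a binary-input discrete memoryless channel $V$ applied to the unjammed codeword. We write $\capa(V)$ for the Shannon capacity of $V$. The main example is the erasure channel $\mathsf{E}_r$, which reveals each bit independently with probability $r$ and has capacity $r$. A \textit{type II} eavesdropper \cite{OW} with read fraction $r$ chooses a set $\mathcal{S}$ of at most $rn$ positions and receives $\bm{Z}=\bm{X}_{\mathcal{S}}$.

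\textit{Secrecy:} The leakage to a memoryless eavesdropper is
\[
\Sem_V(\mathcal{C}_n)=\max_{P_M} I(M;\bm{Z}).
\]
For a type II eavesdropper we also maximize over $\mathcal{S}$. As in \cite{RNBLP}, a family is \textit{semantically secret} if its leakage is $2^{-\Omega(n)}$. It is \textit{perfectly secret} if its leakage is $0$.

\textit{Capacity:} The secrecy capacity $C(p,V)$ is the supremum of the rates of reliable families that are semantically secret against $V$. It is $0$ if there is no such family.

\subsection{Results}

We begin with the limits that apply to all codes, linear or not.

\begin{theorem}\label{thm:converse}
Let $\epsilon\in(0,1]$ and $p=(1-\epsilon)/4$, and consider a reliable family of codes.
\begin{enumerate}
\item[(a)] Its asymptotic rate is at most $\RLP(\epsilon)$.
\item[(b)] If its leakage to $V$ tends to $0$, then $\capa(V)\le4\epsilon$. If its leakage to $\mathsf{E}_r$, or to a type II eavesdropper with read fraction $r$, tends to $0$, then $r\le\epsilon$.
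\item[(c)] If it is zero-error and perfectly secret against a type II eavesdropper with read fraction $r$, then $r\le4\epsilon^2$.
\item[(d)] If it is fully separated and its leakage to $\mathsf{E}_r$ tends to $0$, then $2pr\le\RLP(\epsilon)\ln2$.
\end{enumerate}
\end{theorem}

The proof, in Section~\ref{sec:converse}, adapts standard arguments. Parts (c) and (d) show that two natural classes of codes stop at $r=\epsilon^{2+o(1)}$, far below the limit in (b). To reach that limit we use the following inner code.

\begin{definition}[Branching block]\label{def:block}
Let $J\ge2$, let $Q\ge3J$ be a power of $2$, and put $F=\F_Q$ and $a=Q^J$. Consider the complete $Q$-ary tree of depth $J$. Its \textit{leaves} are the $a$ strings $\bm{i}\in F^J$. Its \textit{nodes} are the $(a-1)/(Q-1)$ strings over $F$ of length less than $J$. The block has the following inputs:
\begin{itemize}
\item for each node $v$, a \textit{label} $u_v\in F[T]$ in the span of $T^J,\dots,T^{3J-1}$;
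\item an \textit{inner key}, consisting of a polynomial $k_v\in F[T]$ of degree less than $J$ for each node $v$ and a bit $s_{\bm{i}}$ for each leaf $\bm{i}$.
\end{itemize}
Put $P_v=u_v+k_v$, and give each leaf the vector
\[
\bm{c}(\bm{i})=\big(P_{\emptyset}(i_1),\,P_{i_1}(i_2),\,\dots,\,P_{i_1\cdots i_{J-1}}(i_J)\big)\in F^J .
\]
The output is the word of $a^2$ bits
\begin{equation}\label{eq:block}
x(\bm{i},\bm{b})=s_{\bm{i}}+\mathrm{Tr}\Big(\sum_{j=1}^J c_j(\bm{i})\,b_j\Big),\qquad \bm{i},\bm{b}\in F^J,
\end{equation}
where $\mathrm{Tr}:F\to\F_2$ is the trace.
\end{definition}

The output is an $\F_2$-linear function of the labels and the inner key. Our code consists of many branching blocks with independent inner keys. The labels of all the blocks together form one word of an algebraic-geometry code. This gives our main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that the following holds for every sufficiently small $\epsilon>0$. Let $p=(1-\epsilon)/4$ and
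\[
K=2^{\,c\sqrt{\log(1/\epsilon)\,\log\log(1/\epsilon)}}=\epsilon^{-o(1)} .
\]
There is a single family of linear codes that
\begin{enumerate}
\item[(a)] is zero-error and has rate at least $\epsilon^2/K$;
\item[(b)] is semantically secret against every memoryless eavesdropper $V$ with $\capa(V)\le\epsilon/K$;
\item[(c)] is perfectly secret against a type II eavesdropper with read fraction $\epsilon^2/K$;
\item[(d)] can be constructed, encoded (given the key) and decoded deterministically in time polynomial in $n$, for fixed $\epsilon$.
\end{enumerate}
\end{theorem}

Each of (a), (b) and (c) matches the corresponding part of Theorem~\ref{thm:converse} up to a factor $\epsilon^{o(1)}$. In particular, the secrecy capacity has a threshold at exponent $1$.

\begin{corollary}
Fix $\theta>0$, and for each $\epsilon$ let $V_\epsilon$ be any binary-input discrete memoryless channel of capacity $\epsilon^{\theta}$. As $\epsilon\to0$,
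\[
C\Big(\frac{1-\epsilon}{4},V_\epsilon\Big)=
\begin{cases}
\epsilon^{2+o(1)}, & \theta>1,\\
0\ \text{ for all small }\epsilon, & \theta<1.
\end{cases}
\]
The same holds if zero error is required.
\end{corollary}

For $1<\theta<2$ and small $\epsilon$, the rate (\ref{eq:alcp}) with $r=\epsilon^\theta$ is negative. Theorem~\ref{thm:main} is proved in Section~\ref{sec:main}. Its main tool is the hiding lemma of Section~\ref{sec:hiding}, which takes the place of the usual soft-covering lemma. We have not optimized constants, and those in the decoder are very large.

\begin{remark}\label{rem:linear}
Theorem~\ref{thm:main}(a),(c) also gives the optimal exponents for linear codes on the AWTC II of \cite{RNBLP}, where the jammer is not omniscient. Indeed, the leakage of a linear code under a uniform message is an integer \cite[Lemma 1]{RNBLP}, so semantic secrecy forces perfect secrecy. Next, suppose that $\bm{x}(m,w)=\bm{e}+\bm{e}'$ with $m\ne0$, where $\bm{e}$ and $\bm{e}'$ have weight at most $pn$. Then message $0$ with error $\bm{e}$ and message $m$ with error $\bm{e}'$ give Bob the same distribution. So reliability forces zero error, and Theorem~\ref{thm:converse}(a),(c) applies.
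\end{remark}

\begin{remark}\label{rem:seed}
Suppose that the positions are permuted by a public uniform permutation, drawn after a type II eavesdropper has chosen $\mathcal{S}$. Then the code of Theorem~\ref{thm:main} is semantically secret for $r\le\epsilon/(2K)$, even though both attackers learn the permutation. This is because the read set becomes uniform, and for large $n$ the channel $\mathsf{E}_{2r}$ reveals a uniform set at least as large with probability at least $1/2$. Without a public permutation, we do not know whether type II reads can be tolerated beyond $\epsilon^{2+o(1)}$.
\end{remark}

Theorem~\ref{thm:converse}(b) says that $r+4p\le1$ is necessary. At the other end of this line, where $r$ is close to $1$, a much simpler construction matches it up to a constant factor. Here type II reads can be handled with no public randomness.

\begin{theorem}\label{thm:low}
There is an absolute constant $c_1>0$ such that for all $r\in[0,1)$ and $p\le c_1(1-r)$, there is a zero-error family of rate at least $c_1(1-r)$ that is semantically secret against a type II eavesdropper with read fraction $r$.
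\end{theorem}

For $p=c_1(1-r)$ and $r$ near $1$, both (\ref{eq:alcp}) and $1-H_2(p)-r$ are negative. Theorem~\ref{thm:low} is an existence result, and is proved in Appendix~\ref{app:low}.

\subsection{Related Work}

\textit{Jammers who know the codeword:} The model of \cite{ALCP} has the attacker modify the bits that it reads. Wang \cite{Wang} notes that the scheme gives (\ref{eq:alcp}), under weak secrecy, for general $p$ and $r$. Janda, Wiese, Jorswieck and Boche \cite{Janda} study a codeword-aware jammer and a separate eavesdropper when Alice and Bob have common randomness hidden from the jammer. They point out that the problem without common randomness is open. An exact solution would include the optimal rate of binary codes with a given distance, and our results determine its exponents in the high-noise limit.

\textit{Secret sharing:} Theorem~\ref{thm:main}(a),(c) gives a ramp scheme with one-bit shares in which any $(1+\epsilon)n/2$ shares determine the secret. Lin et al.\ \cite{Lin} reach arbitrary relative thresholds with one-bit shares by allowing errors in both privacy and reconstruction. Theorem~\ref{thm:converse}(b) is a statistical counterpart of the threshold gap bound of \cite{CCX}. The proof of Theorem~\ref{thm:converse}(c) follows the polynomial method behind Tiet\"av\"ainen's covering radius bound \cite{Tiet}. Our outer code is an algebraic-geometry ramp scheme of the kind introduced in \cite{CC}.

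\textit{Code Constructions:} Without secrecy, explicit codes of relative distance $(1-\epsilon)/2$ and rate $\epsilon^{2+o(1)}$ were first constructed by Ta-Shma \cite{TaShma} using expander walks. See \cite{Cohen} for an improved lower-order term and \cite{HMZ} for a simpler construction. Our distance argument is a different, algebraic route to that exponent, and we claim no new bound for that problem. Binning any of those codes gives a fully separated code, so it cannot give Theorem~\ref{thm:main}(b).

Several ingredients of our construction have precedents. Concatenating algebraic-geometry codes with Hadamard codes is classical and gives rate about $\epsilon^3$ (see \cite{BT}). The words (\ref{eq:block}) have the Maiorana--McFarland form \cite{McF}. The tree was suggested by nested $\ell_1$ and $\ell_\infty$ sums of normed spaces, as in \cite{FLM}. Allowing low-weight words that do not change the message is the idea behind degenerate quantum codes \cite{ShorSmolin}.

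\section{Proof of Theorem \ref{thm:converse}}\label{sec:converse}

\textit{Preliminaries:} Write $V_b(z)=V(z|b)$, and discard outputs with $V_0(z)=V_1(z)=0$. For $\pi\in(0,1)$ define
\[
\eta_\pi=\pi(1-\pi)\sum_z\frac{(V_0(z)-V_1(z))^2}{\pi V_0(z)+(1-\pi)V_1(z)},
\]
and let $\eta=\sup_\pi\eta_\pi$. For $V=\mathsf{E}_r$ we have $\eta_\pi=r$ for every $\pi$.

\begin{lemma}\label{lem:channel}
Let $V$ be a binary-input discrete memoryless channel.
\begin{enumerate}
\item[(i)] If $3\,\capa(V)\le r\le1$, then $\Sem_V(\mathcal{C}_n)\le\Sem_{\mathsf{E}_r}(\mathcal{C}_n)$ for every code $\mathcal{C}_n$.
\item[(ii)] Let $X$ be a bit with any distribution, let $Z$ be the output of $V$ on input $X$, and let $\mu=\E[(-1)^X|Z]$. Then $\E[\mu^2]\ge\capa(V)/4$. For $V=\mathsf{E}_r$ we have $\E[\mu^2]\ge r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\pi=\Prob(X=0)\in(0,1)$ and $t=2\pi-1$. By Bayes' rule,
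\[
\mu(z)-t=\frac{2\pi(1-\pi)(V_0(z)-V_1(z))}{\pi V_0(z)+(1-\pi)V_1(z)},
\]
and therefore
\begin{equation}\label{eq:mu}
\E[\mu^2]=t^2+(1-t^2)\eta_\pi .
\end{equation}
In particular $\eta\le1$. With $\Delta=\sum_z(V_0(z)-V_1(z))^2/(V_0(z)+V_1(z))$, the definition of $\eta_\pi$ gives
\begin{equation}\label{eq:eta}
\min\{\pi,1-\pi\}\,\Delta\le\eta_\pi\le\Delta=2\eta_{1/2}.
\end{equation}

We use two known facts. First, $I(U;Z)\le\eta\,I(U;X)$ for every Markov chain $U\to X\to Z$, because the contraction coefficients of a channel for relative entropy and for $\chi^2$-divergence are equal \cite{AG}. Taking $U=X$ gives $\capa(V)\le\eta$. Second, if one channel is less noisy than another, then the same is true of their $n$-fold products (see \cite{PW}).

For a uniform input, Pinsker's inequality and (\ref{eq:mu}) give $I(X;Z)\ge\eta_{1/2}/(2\ln2)$. By (\ref{eq:eta}), $\eta\le(4\ln2)\,\capa(V)\le3\,\capa(V)$. The output of $\mathsf{E}_r$ carries exactly $r\,I(U;X)$ bits about $U$. So under the hypothesis of (i), $\mathsf{E}_r$ is less noisy than $V$, and (i) follows.

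Part (ii) is trivial if $X$ is constant. Otherwise, the claim for $\mathsf{E}_r$ follows from (\ref{eq:mu}). In general, (\ref{eq:eta}) gives $\eta_\pi\ge(1-|t|)\eta/2$, so
\[
\E[\mu^2]\ge\frac\eta2\big(1-|t|(1-t^2)\big)\ge\frac\eta4\ge\frac{\capa(V)}4 .\qedhere
\]
\end{proof}

For a message $m$, let $\mathcal{D}_m$ be the set of words that are decoded to $m$ after every pattern of at most $pn$ flips. The jammer can force an error whenever the codeword lies outside $\mathcal{D}_m$. By reliability, a codeword for $m$ thus lies in $\mathcal{D}_m$ with probability $1-o(1)$, uniformly in $m$. Words in different sets $\mathcal{D}_m$ are at distance at least $2\lfloor pn\rfloor+1$, so their correlation is at most $\epsilon+2/n$.

\textit{Part (a):} For large $n$, choose one word from each $\mathcal{D}_m$. These words form a code of relative distance at least $(1-\epsilon)/2-o(1)$. By the first linear programming bound \cite{MRRW}, its rate is at most $\RLP(\epsilon)+o(1)$.

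\textit{Part (b):} We may assume $\capa(V)>0$. Fix two messages, called $0$ and $1$. Let $P_m$ be the distribution of $\bm{Z}$ given $M=m$. Applying Pinsker's inequality with $M$ uniform on $\{0,1\}$ shows that $\|P_0-P_1\|_1\to0$. Define
\[
\mu_{m,i}(\bm{z})=\E[(-1)^{X_i}\mid M=m,\bm{Z}=\bm{z}],
\]
with $\mu_{m,i}(\bm{z})=0$ if $P_m(\bm{z})=0$.

We first show that $\mu_{0,i}$ and $\mu_{1,i}$ are close. Fix the outputs $\bm{z}_{-i}$ at all positions other than $i$, and let
\[
\alpha_m(b)=\Prob(X_i=b,\ \bm{Z}_{-i}=\bm{z}_{-i}\mid M=m).
\]
Then
\begin{align*}
P_m(\bm{z})&=\textstyle\sum_b\alpha_m(b)V_b(z_i),\\
P_m(\bm{z})\mu_{m,i}(\bm{z})&=\textstyle\sum_b(-1)^b\alpha_m(b)V_b(z_i).
\end{align*}
The distributions $V_0$ and $V_1$ are distinct, hence linearly independent. So there is a constant $c_V$, depending only on $V$, such that
\[
\sum_b|\alpha_0(b)-\alpha_1(b)|\le c_V\sum_{z_i}|P_0(\bm{z})-P_1(\bm{z})| .
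\]
Summing over $\bm{z}_{-i}$ gives $\|P_0\mu_{0,i}-P_1\mu_{1,i}\|_1\le c_V\|P_0-P_1\|_1$. Since $|\mu_{1,i}|\le1$, it follows that
\begin{equation}\label{eq:close}
\E_{P_0}|\mu_{0,i}-\mu_{1,i}|\le(c_V+1)\|P_0-P_1\|_1=o(1),
\end{equation}
uniformly in $i$.

Now draw $(\bm{X},\bm{Z})$ given $M=0$. Given $\bm{Z}$, draw $\bm{X}'$ independently from the conditional distribution of the codeword given $M=1$ and $\bm{Z}$. If $P_1(\bm{Z})=0$, let $\bm{X}'$ be uniform. The distribution of $\bm{X}'$ is within $o(1)$ in total variation of that of a codeword for message $1$. Hence $\bm{X}\in\mathcal{D}_0$ and $\bm{X}'\in\mathcal{D}_1$ with probability $1-o(1)$, and their expected correlation is at most $\epsilon+o(1)$. By (\ref{eq:close}), this expected correlation is
\[
\frac1n\sum_i\E_{P_0}[\mu_{0,i}\,\mu_{1,i}]\ge\frac1n\sum_i\E_{P_0}[\mu_{0,i}^2]-o(1).
\]
Given $M=0$ and $\bm{Z}_{-i}$, the symbol $Z_i$ is still the output of $V$ on input $X_i$. By Lemma~\ref{lem:channel}(ii), each term of the last sum is at least $\capa(V)/4$, and at least $r$ if $V=\mathsf{E}_r$. This proves both claims about memoryless eavesdroppers.

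Finally, let $r'<r$. The leakage to $\mathsf{E}_{r'}$ is at most the type II leakage at read fraction $r$, plus $n$ times the probability that more than $rn$ bits are revealed. That probability is exponentially small. So vanishing type II leakage implies $r'\le\epsilon$ for all $r'<r$.

\textit{Part (c):} Assume $r>0$, let $n$ be large, and put $d=\lfloor(rn-1)/2\rfloor$. Let $\bm{X}$ and $\bm{X}'$ be independent codewords for two different messages, and let $\tau_i=(-1)^{X_i+X_i'}$. If $|\mathcal{S}|\le2d+1$, then $\bm{X}_{\mathcal{S}}$ and $\bm{X}'_{\mathcal{S}}$ are identically distributed, so $\E\prod_{i\in\mathcal{S}}\tau_i$ is a square. Consequently, a multilinear polynomial in $\bm\tau$ with nonnegative coefficients and degree at most $2d+1$ has expectation at least its constant term.

Let $e_j$ be the $j$th elementary symmetric polynomial in $\bm\tau$. Since $\tau_i^2=1$,
\[
e_1e_j=(j+1)e_{j+1}+(n-j+1)e_{j-1}.
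\]
Put $\gamma=\sqrt{(n-d+1)/d}$ and $f=e_d+\gamma e_{d-1}$. Then
\[
(e_1-\gamma d)f=(d+1)e_{d+1}+\gamma(n-d+2)e_{d-2}.
\]
So $(e_1-\gamma d)f^2$ and $f^2$ both have nonnegative multilinear coefficients and degree at most $2d+1$, and $f^2$ has a positive constant term. Thus $\E[(e_1-\gamma d)f^2]\ge0$ and $\E[f^2]>0$. As the code is zero-error, $e_1\le\epsilon n+2$ always. Therefore
\[
\epsilon n+2\ge\gamma d=\sqrt{d(n-d+1)} .
\]
Letting $n\to\infty$ gives $\epsilon^2\ge\frac r2(1-\frac r2)\ge r/4$.

\textit{Part (d):} By \cite{MRRW}, there are at most $2^{(\RLP(\epsilon)+o(1))n}$ distinct codewords. Each codeword other than the transmitted one agrees with all the revealed bits with probability at most $\exp(-r(2pn-1))$. If $2pr>\RLP(\epsilon)\ln2$, a union bound shows that the eavesdropper identifies the codeword, and hence the message, with probability $1-o(1)$. The leakage then does not tend to $0$. \hfill$\square$

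\section{A Hiding Lemma for Branching Blocks}\label{sec:hiding}

\textit{Notation:} This section concerns a single block. Let $\mathcal{B}$ be the set of all output words in Definition~\ref{def:block}, and let $\mathcal{B}_0\subseteq\mathcal{B}$ be the set of outputs with all labels zero. Both are binary linear codes. Call a set $\mathcal{S}$ of positions \textit{safe} if $\mathcal{B}_0(\mathcal{S})=\mathcal{B}(\mathcal{S})$. If $\mathcal{S}$ is safe and the inner key is uniform, then the bits on $\mathcal{S}$ are uniform on $\mathcal{B}_0(\mathcal{S})$ for every choice of labels.

Call a string $i_1\cdots i_j$ over $F$, with $j\le J$, \textit{null} if
\[
P_\emptyset(i_1)=P_{i_1}(i_2)=\dots=P_{i_1\cdots i_{j-1}}(i_j)=0 .
\]
The empty string is null. Let $N_j$ be the number of null strings of length $j$, and write $N=N_J$. A leaf $\bm{i}$ is null exactly when $\bm{c}(\bm{i})=\bm{0}$. The trace form is nondegenerate, so we have the following dichotomy:
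\begin{equation}\label{eq:dich}
x(\bm{i},\cdot)\ \text{is}\ 
\begin{cases}
\text{constant} & \text{if $\bm{i}$ is null},\\
\text{of weight $a/2$} & \text{otherwise}.
\end{cases}
\end{equation}

\begin{lemma}[Hiding lemma]\label{lem:hiding}
Let $\mathcal{S}$ contain each of the $a^2$ positions of a branching block independently with probability $r\le1/(2aQ)$. Then
\[
\Prob(\mathcal{S}\text{ is not safe})\le\frac1{aQ^2}.
\]
\end{lemma}

\subsection{Overview of Proof of Lemma \ref{lem:hiding}}

We bound the probability by the difference between two moment generating functions of $N$, one for zero labels and one for uniform labels. The inner key makes the values of each $P_v$ $J$-wise independent, so the first $J$ moments cancel exactly. The remaining moments are controlled because, for zero labels, the null strings form a branching process with mean offspring $1$.

\subsection{Proof of Lemma \ref{lem:hiding}}

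Let $\E_0$ denote expectation over a uniform inner key with all labels zero. Let $\E_1$ denote expectation over a uniform inner key and independent uniform labels. The output word $\bm{X}$ is uniform on $\mathcal{B}_0$ in the first case and on $\mathcal{B}$ in the second.

\textit{Step 1: Reduction to null leaves.} The numbers $2^{|\mathcal{S}|}/|\mathcal{B}_0(\mathcal{S})|$ and $2^{|\mathcal{S}|}/|\mathcal{B}(\mathcal{S})|$ are integers. The first is at least the second, and they are equal exactly when $\mathcal{S}$ is safe. Hence
\begin{equation}\label{eq:int}
\Prob(\mathcal{S}\text{ not safe})\le\E_{\mathcal{S}}\bigg[\frac{2^{|\mathcal{S}|}}{|\mathcal{B}_0(\mathcal{S})|}-\frac{2^{|\mathcal{S}|}}{|\mathcal{B}(\mathcal{S})|}\bigg].
\end{equation}
The probability that $\bm{X}_{\mathcal{S}}=\bm{0}$ is $1/|\mathcal{B}_0(\mathcal{S})|$ under $\E_0$ and $1/|\mathcal{B}(\mathcal{S})|$ under $\E_1$. For a fixed word $\bm{x}$,
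\[
\E_{\mathcal{S}}\big[2^{|\mathcal{S}|}\mathbf{1}\{\bm{x}_{\mathcal{S}}=\bm{0}\}\big]=\prod_{\bm{i},\bm{b}}\big(1+r(-1)^{x(\bm{i},\bm{b})}\big).
\]
We average this product over the independent bits $s_{\bm{i}}$, using (\ref{eq:dich}). A leaf that is not null contributes the factor $A=(1-r^2)^{a/2}$. A null leaf contributes
\[
\frac{(1+r)^a+(1-r)^a}{2}=A(1+\beta),
\]
where $\beta=\cosh(a\operatorname{artanh}r)-1$. The right side of (\ref{eq:int}) therefore equals $A^a\big(\E_0(1+\beta)^N-\E_1(1+\beta)^N\big)$. It is nonnegative and $0<A\le1$, so
\begin{equation}\label{eq:diff}
\Prob(\mathcal{S}\text{ not safe})\le\sum_{j\ge0}\beta^j\bigg(\E_0\binom Nj-\E_1\binom Nj\bigg).
\end{equation}
We have $\operatorname{artanh}r\le4r/3$ for $r\le1/2$, and $\cosh t-1\le t^2$ for $0\le t\le1$. Hence
\begin{equation}\label{eq:beta}
\beta\le\Big(\frac{2}{3Q}\Big)^2\le\frac1{2Q^2}.
\end{equation}

\textit{Step 2: Low moments cancel.} The quantity $\binom Nj$ counts the sets of $j$ leaves that are all null. Fix a set of $j\le J$ leaves and any labels. The event that these leaves are null involves each polynomial $P_v$ at no more than $J$ distinct points. The polynomials $k_v$ are independent and uniform of degree less than $J$, so all the values involved are independent and uniform on $F$. The probability of the event therefore does not depend on the labels. So the terms with $j\le J$ in (\ref{eq:diff}) vanish.

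Put $\beta_0=1/(2Q)$. By (\ref{eq:beta}), $\beta\le\beta_0/Q$. Dropping the subtracted terms for $j>J$, we obtain
\begin{align}
\Prob(\mathcal{S}\text{ not safe})&\le\sum_{j>J}\beta^j\,\E_0\binom Nj\nonumber\\
&\le Q^{-J-1}\big(\E_0(1+\beta_0)^N-1\big).\label{eq:tail}
\end{align}

\textit{Step 3: The branching process.} With zero labels, the null children of a null node $v$ correspond to the points of $F$ at which $k_v$ vanishes. Thus $N_0,\dots,N_J$ is a Galton--Watson process. Its offspring variable $\xi$ satisfies
\[
\E\binom\xi j=\binom Qj Q^{-\min\{j,J\}}.
\]
Let $\psi(t)=\E(1+t)^\xi-1$. Since $J\ge2$, for $0\le t\le1/Q$ we have
\[
\psi(t)\le t+\frac1{Q^2}\sum_{j\ge2}\frac{(Qt)^j}{j!}\le t+t^2\le\Big(1+\frac1Q\Big)t .
\]
Define $\beta_{j+1}=\psi(\beta_j)$. Generating functions compose along a Galton--Watson process, so $\E_0(1+\beta_0)^N-1=\beta_J$. As $Q\ge3J$, we have $(1+1/Q)^J\le2$. By induction on $j\le J$,
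\[
\beta_j\le(1+1/Q)^j\beta_0\le1/Q .
\]
Substituting into (\ref{eq:tail}) gives the bound $Q^{-J-2}=1/(aQ^2)$. \hfill$\square$

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

\textit{Setup:} Let $J\ge2$, let $Q$ be a power of $2$, and put $D=3J$ and $a=Q^J$. Assume that
\begin{equation}\label{eq:assume}
Q\ge90D,\qquad a\ge2^{68},\qquad \frac{2D^J}{a}\le\epsilon .
\end{equation}
We choose $J$ and $Q$ in Section~\ref{sec:combine}. The set of possible labels is an $F$-vector space with $Q^{2J}=a^2$ elements. We identify it with the field $\F_{a^2}$ by a fixed $F$-linear bijection.

\subsection{Code Construction}

The outer code comes from the following known result.

\begin{lemma}[\cite{GS,Shum}]\label{lem:ag}
Let $a$ be a prime power, let $h\ge1$, and put $G=a^h$ and $n_0=(a-1)G$. There is a function field over $\F_{a^2}$ of genus $g\le G$ that has a rational place $P_\infty$ and $n_0$ further rational places. For $0\le d<n_0$, let $\mathcal{A}_d\subseteq\F_{a^2}^{n_0}$ be the code obtained by evaluating the Riemann--Roch space $\mathcal{L}(dP_\infty)$ at these $n_0$ places. For fixed $a$, a generator matrix of $\mathcal{A}_d$ can be computed deterministically in time polynomial in $n_0$.
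\end{lemma}

We need three standard properties of these codes. The first holds because a nonzero function has as many zeros as poles, and the others follow from the Riemann--Roch theorem.
\begin{enumerate}
\item[(A1)] A nonzero function in $\mathcal{L}(dP_\infty)$ vanishes at no more than $d$ of the $n_0$ places. In particular, evaluation is injective for $d<n_0$.
\item[(A2)] $\dim\mathcal{A}_d\ge d+1-g$, with equality if $d\ge2G$.
\item[(A3)] Any $G$ symbols of a uniform word of $\mathcal{A}_{3G}$ are independent and uniform.
\end{enumerate}

By (A2) we can write $\mathcal{A}_{4G}=\mathcal{M}\oplus\mathcal{A}_{3G}$, where $\mathcal{M}$ has dimension $G$ over $\F_{a^2}$. This $\mathcal{M}$ is our message set. We use $L=(Q-1)G$ branching blocks. Together they have $L(a-1)/(Q-1)=n_0$ nodes, which we match in any fixed order with the $n_0$ outer positions.

\textit{Encoding:} To send $m\in\mathcal{M}$, Alice draws a uniform $\bm{w}_0\in\mathcal{A}_{3G}$ and uses the symbols of $\bm{u}=m+\bm{w}_0$ as the labels. She draws an independent uniform inner key for each block and transmits the $L$ output words.

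This is a linear code of blocklength $n=La^2=(Q-1)Ga^2$, and there is one for each $h\ge1$. Its rate is
\begin{equation}\label{eq:rate}
\frac{G\log(a^2)}{(Q-1)Ga^2}\ge\frac1{Qa^2}.
\end{equation}
By Lemma~\ref{lem:ag}, construction and encoding take polynomial time.

\subsection{Secrecy Analysis}

\textit{Type II reads:} Each transmitted bit is a function of its block's inner key and the $J$ labels on one root-to-leaf path. So a set of at most $G/J$ bits involves at most $G$ labels. By (A3), these labels are uniform for every message. The code is therefore perfectly secret at read fraction
\begin{equation}\label{eq:typeII}
\frac{G}{Jn}\ge\frac1{JQa^2}.
\end{equation}

\textit{Memoryless eavesdroppers:} First consider $\mathsf{E}_r$ with $r=1/(2aQ)$. The set $\mathcal{S}$ of revealed positions is independent of the message and the keys. Call a block safe if the part of $\mathcal{S}$ inside it is safe.

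Fix a set $\mathcal{S}$ for which fewer than $G/a$ blocks are unsafe. The revealed bits of a safe block have a distribution that does not depend on its labels. Since the inner keys are independent, the revealed bits of all the safe blocks are independent of the message, of $\bm{w}_0$ and of the inner keys of the unsafe blocks, taken together. A block has fewer than $a$ nodes, so the unsafe blocks have at most $G$ labels in total. By (A3), these labels are uniform for every message. Hence $I(M;\bm{X}_{\mathcal{S}})=0$ for this $\mathcal{S}$.

The blocks are unsafe independently of one another. By Lemma~\ref{lem:hiding} and $L<QG$, the probability that at least $G/a$ of them are unsafe is at most
\[
\binom{L}{G/a}\Big(\frac1{aQ^2}\Big)^{G/a}\le\Big(\frac{3L}{GQ^2}\Big)^{G/a}\le2^{-G/a}.
\]
Any set $\mathcal{S}$ reveals at most $n$ bits, and $G/a\ge n/(Qa^3)$. Together with Lemma~\ref{lem:channel}(i), this shows that
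\begin{equation}\label{eq:sem}
\Sem_V(\mathcal{C}_n)\le n\,2^{-n/(Qa^3)}\quad\text{if }\ \capa(V)\le\frac1{6aQ}.
\end{equation}

\subsection{Reliability Analysis}

The next bound holds for every value of the inner key.

\begin{lemma}\label{lem:null}
If exactly $z$ labels of a branching block are zero, then the block has at most $D^J+zQD^{J-1}$ null leaves.
\end{lemma}

\begin{proof}
The polynomials $u_v$ and $k_v$ have no monomial in common. So if $u_v\ne0$, then $P_v$ is a nonzero polynomial of degree less than $D$, and $v$ has at most $D$ null children. Every node has at most $Q$ null children, and a node that is not null has none. Let $z_j$ be the number of zero labels at depth $j$. Then
\[
N_0=1,\qquad N_{j+1}\le DN_j+Qz_j .
\]
Hence $N_J\le D^J+Q\sum_{j<J}z_jD^{J-1-j}$, which gives the claim.
\end{proof}

Take two codewords of different messages. By linearity, their sum is a codeword whose label vector is a nonzero word of $\mathcal{A}_{4G}$. By (A1), at most $4G$ of its labels are zero, over all $L$ blocks. By (\ref{eq:dich}), a null leaf contributes at most $a/n$ to the correlation of the two codewords, and any other leaf contributes $0$. Summing Lemma~\ref{lem:null} over the blocks, the correlation is at most
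\[
\frac{LD^J+4GQD^{J-1}}{La}=\frac{D^{J-1}}{a}\Big(D+\frac{4Q}{Q-1}\Big)<\frac{2D^J}{a},
\]
where we used $D\ge6$. By (\ref{eq:assume}), this is less than $\epsilon$. The two codewords are thus at distance more than $(1-\epsilon)n/2=2pn$, and the code is zero-error. Appendix~\ref{app:decode} gives a polynomial-time decoder.

\subsection{Combining Secrecy and Reliability Analysis}\label{sec:combine}

Let $\lambda=\log(1/\epsilon)$ and $J=\lceil\sqrt{\lambda/\log\lambda}\,\rceil$. Let $Q$ be the least power of $2$ with $Q\ge D(2/\epsilon)^{1/J}$. Then $2D^J/a\le\epsilon$. As $\epsilon\to0$, the quantities $J$, $Q/D\ge2^{\lambda/J}$ and $a\ge1/\epsilon$ all tend to infinity. So $J\ge2$ and (\ref{eq:assume}) hold for all sufficiently small $\epsilon$.

By the minimality of $Q$,
\[
Q<2D(2/\epsilon)^{1/J},\qquad 2D^J\le a\epsilon<2(2D)^J .
\]
Both $\log Q$ and $\log(a\epsilon)$ are therefore $O(\sqrt{\lambda\log\lambda})$. For a large enough absolute constant $c$ we obtain
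\[
K\ge JQ(a\epsilon)^2\ge6Qa\epsilon .
\]
Then (\ref{eq:rate}) and (\ref{eq:typeII}) are both at least $\epsilon^2/K$, and (\ref{eq:sem}) applies whenever $\capa(V)\le\epsilon/K$. This proves Theorem~\ref{thm:main}. \hfill$\square$

\section{Conclusion}

Near the Plotkin point, a binary code can correct every error pattern while hiding its message from a memoryless eavesdropper whose capacity is almost the square root of the receiver's. Explicit linear codes do this at the optimal rate exponent, and the exponent of the eavesdropper's capacity cannot be improved.

Two questions remain. The first is whether the factor $K$ in Theorem~\ref{thm:main}(b) can be replaced by a constant. The second concerns type II reads with semantic secrecy and no public randomness, where our bounds place the threshold only between $\epsilon^{2+o(1)}$ and $\epsilon$. By Remark~\ref{rem:linear}, any improvement of the exponent $2$ there requires non-linear codes.

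\appendices

\section{Decoding in Polynomial Time}\label{app:decode}

We decode the code of Section~\ref{sec:main} in three steps. The second is a variant of the interpolation method of \cite{Sudan,SW}. It uses an additive polynomial, so that finding roots is linear algebra. Since $\epsilon$ is fixed, an exhaustive search inside one block takes constant time.

\textit{Step 1: Local lists.} Call a node of depth $J-1$ a \textit{bottom node}. There are $B=La/Q\ge Ga/2$ bottom nodes in total. Each bottom node $v$ owns the $Qa$ positions of its $Q$ leaves. A \textit{local word} at $v$ is the restriction of a block output to these positions, and its label is $u_v$. Take two local words at $v$ with different labels. Their polynomials $P_v$ agree at fewer than $D$ points, and every other leaf contributes $0$ to their correlation. So their correlation is at most $D/Q\le1/90$.

Let $\Lambda_v$ be the set of labels that have a local word with correlation at least $1/3$ with the received word on these positions. Bob finds $\Lambda_v$ by exhaustive search. Choose one such local word for each of the $\ell=|\Lambda_v|$ labels, and regard these words as unit vectors with entries $\pm1/\sqrt{Qa}$. Applying the Cauchy--Schwarz inequality to their sum gives
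\[
\ell^2/9\le\ell+\ell^2/90,
\]
so $|\Lambda_v|\le10$.

Fewer than $n/4$ bits were flipped, so the received word has correlation more than $1/2$ with the transmitted codeword. Suppose that the local correlation is at least $1/3$ at a fraction $\rho$ of the bottom nodes. Then $\rho+(1-\rho)/3>1/2$, so $\rho>1/4$. The transmitted label vector $\bm{u}$ thus satisfies $u_v\in\Lambda_v$ at more than $B/4$ bottom nodes.

\textit{Step 2: Interpolation.} Let $d=\lfloor B/5\rfloor$. Since $a\ge2^{68}$, we have $2^{62}G\le B/20$. By (A2), $\dim\mathcal{A}_d\ge B/5-G\ge B/6$. Bob finds $\phi_0,\dots,\phi_{60}\in\mathcal{L}(dP_\infty)$, not all zero, such that
\[
\sum_{j=0}^{60}\phi_j(v)\,\alpha^{2^j}=0
\]
for every bottom node $v$ and every $\alpha\in\Lambda_v$. Here $\phi_j(v)$ is the value of $\phi_j$ at the place matched with $v$. This is a homogeneous linear system with at most $10B$ equations and at least $61B/6$ unknowns, so it has a nonzero solution.

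Let $\Phi(Y)=\sum_j\phi_jY^{2^j}$. It maps $\mathcal{L}(4GP_\infty)$ into $\mathcal{L}(d'P_\infty)$, where $d'=d+2^{62}G\le B/4<n_0$. Let $u$ be the function whose evaluation is $\bm{u}$. Then $\Phi(u)$ vanishes at more than $B/4$ places, so $\Phi(u)=0$ by (A1).

The map $\Phi$ is $\F_2$-linear, and it can be applied coordinate by coordinate to evaluation vectors. By (A1), Bob can therefore compute its kernel in $\mathcal{A}_{4G}$ by Gaussian elimination. The kernel has at most $2^{60}$ elements, because they are roots of a nonzero polynomial of degree at most $2^{60}$ over the function field.

\textit{Step 3: Selection.} For each label vector in the kernel, Bob finds the nearest codeword with those labels by searching over the inner key of each block separately. He outputs the message of any such codeword within distance $pn$ of the received word. The transmitted label vector passes this test. No other message can pass it, because the code is zero-error. \hfill$\square$

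\section{Proof of Theorem \ref{thm:low}}\label{app:low}

We split each bit of a good code into additive shares and shuffle the shares. Shuffling has been used to amplify privacy before, for example in \cite{CIL}.

Apply Theorem~\ref{thm:main} with one fixed value of $\epsilon$. This gives an absolute constant $c_0\in(0,1/4)$ and, for infinitely many $\ell$, a \textit{base code} of length $\ell$. The base code has at least $2^{c_0\ell}$ messages, corrects any $c_0\ell$ flips, and is perfectly secret against any $c_0\ell$ reads. Put
\[
\delta=1-r,\qquad b=\Big\lceil\frac2\delta\ln\frac6{c_0}\Big\rceil,\qquad n=(b+1)\ell .
\]
Let $\Sigma=\lfloor2^{c_0\ell/2}\rfloor$. We will fix a list of $\Sigma$ permutations of $b\ell$ positions.

\textit{Encoding:} Alice encodes her message with the base code. She replaces each bit by a group of $b$ bits, chosen uniformly subject to having that bit as their sum. She then picks a uniform index in $\{1,\dots,\Sigma\}$ and applies the corresponding permutation to the $b\ell$ shares. Finally, she appends an independent base encoding of the index.

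\textit{Reliability:} Suppose that at most $c_0\ell$ bits are flipped. Bob decodes the index, undoes the permutation and sums each group. At most $c_0\ell$ of the sums are wrong, so he recovers the message. The rate and the tolerated fraction of flips are both at least $c_0/(b+1)\ge c_1\delta$, where $c_1=c_0/(2\ln(6/c_0)+2)$.

\textit{Secrecy:} Fix a set $\mathcal{S}$ of at most $rn$ positions. Since $\delta b\ge2$, at least $\delta n-\ell\ge\delta b\ell/2$ of the share positions are unread. Under a uniform permutation, $j$ given groups are all read completely with probability at most $(1-\delta/2)^{bj}\le(c_0/6)^j$. Call a permutation \textit{bad} for $\mathcal{S}$ if at least $j=\lceil c_0\ell\rceil$ groups are read completely. A uniform permutation is bad with probability at most
\[
\binom\ell j\Big(\frac{c_0}6\Big)^j\le2^{-j}\le2^{-c_0\ell}.
\]

Draw the $\Sigma$ permutations independently and uniformly. The probability that at least $n$ of them are bad for $\mathcal{S}$ is at most $(\Sigma\,2^{-c_0\ell})^n$, which is less than $2^{-n}$ for large $\ell$. By a union bound over $\mathcal{S}$, some list has fewer than $n$ bad permutations for every $\mathcal{S}$. We fix such a list.

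Now reveal the index to the eavesdropper. It is independent of the message. If its permutation is not bad, then fewer than $c_0\ell$ groups are read completely, and the bits read from the other groups are uniform and independent of the base codeword. In that case the eavesdropper learns nothing about the message. In any case it learns at most $n$ bits. The leakage is therefore at most $n^2/\Sigma=2^{-\Omega(n)}$. \hfill$\square$

\end{document}
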